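# Packet Loss Costs AllReduce Exactly One Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

On a reliable network, $n$ machines can add their gradients in two communication phases, each machine sending twice the length of one gradient. When every message is dropped with probability $p$, the known two-phase methods of comparable cost return sums that are inexact and differ between machines. We ask: *can coding remove these defects at a constant overhead in bandwidth?*

We prove that it cannot. Every two-phase protocol for the exact sum, however nonlinear or randomized, has overhead $\Omega((pn)^{1/5})$. For fixed $p$, a polynomial overhead is needed even to make two machines agree on a sum of half of the inputs. For linear protocols we determine the optimal overhead, $\Theta(n/\log n)$, with its leading constant. We also show that plain replication gives asymptotically the best linear trade-off between bandwidth and error.

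Three phases, in contrast, give the exact sum at constant overhead. With one extra phase, any synchronous training algorithm therefore runs exactly as it would on a reliable network.

## 1 Introduction

Data-parallel training rests on the AllReduce operation: each of $n$ machines holds a vector of $D$ bits, and all of them need the sum. Sharded parameter servers and direct implementations of AllReduce do this in two phases.

1. **Reduce-Scatter.** Each vector is cut into $n$ blocks, and machine $j$ collects and adds the $j$th blocks.
2. **All-Gather.** Each machine sends its block of the sum to all the others.

Yu et al. (2019) studied this pattern when each message is dropped independently with probability $p$. Their algorithm, RPS, averages whatever arrives, and they prove that SGD still converges with linear speedup. Two defects remain. The aggregate is inexact, which puts data heterogeneity into the leading term of their rate. The machines also obtain different aggregates, and in their experiments ordinary gradient averaging already degrades at a drop rate of $1\%$.

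It is natural to expect that an erasure code would cure both defects. Linear codes commute with addition, and every machine hears from about a fraction $q=1-p$ of the others. The main result of this paper is that no code does so in two phases, although a simple one does in three. The table gives the cost per machine of exact AllReduce, for fixed $p$ and long vectors.

| Protocols | Reliable network | Drop rate $p$ |
|---|---|---|
| two phases, arbitrary | at most $2D$ | $\Omega(n^{1/5})\,D$ |
| two phases, linear | at most $2D$ | $(1+o(1))\,\dfrac{n\ln(1/q)}{q\ln n}\,D$ |
| three phases | at most $2D$ | at most $(3+o(1))\,D/q^3$ |

The bound for arbitrary protocols is the main technical contribution. A cut-set argument cannot prove it, since the same links suffice when there are three phases. Nor does it come from the cost of describing the drops: the bound grows with $D$, and it holds when the receiver is told the drop pattern for free. The obstacle is that each server must speak before it learns what the *other* servers missed. Our proof turns this into a statement of approximate conditional independence (Lemma 6).

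**Organization.** Section 2 reviews related work and Section 3 defines the model. Section 4 gives the three-phase algorithm, and Section 5 states and discusses the results. Section 6 treats messages made of many packets, and Section 7 concludes. All proofs are in the supplement.

## 2 Related Work

**Learning under packet loss.** Yu et al. (2019) and Weintraub et al. (2025) analyze particular two-phase rules and bound the resulting drift between model replicas. Loss-tolerant transports (Wang et al., 2024) also accept an approximate aggregate. These works do not ask whether the error and the drift are necessary.

**Coded aggregation.** Prakash et al. (2020) and Sasidharan and Thomas (2021) compute exact sums through helper nodes with unreliable incoming links. In their model the helpers report their erasures to a master, which then tells them what to send. Lu et al. (2024) let the helpers exchange messages. Both approaches spend additional phases, and our results show that this is unavoidable at constant overhead. For reliable networks, Zhou and Sun (2026) bound the rate of AllReduce by a cut-set argument.

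**Computation over faulty networks.** Alon et al. (2016) and Fischer and Parter (2025) simulate reliable all-to-all communication by spreading codewords over relays. Our three-phase algorithm is a direct application of this idea, and we claim no novelty for the idea. Chen et al. (2014) show that adversarial node crashes make summation expensive on general graphs. Our network is complete and its faults are independent. We know of no earlier superconstant lower bound on the overhead of AllReduce in this setting.

**Proof techniques.** Lemma 6 combines three known devices:

- conditionally independent copies (Zhang and Yeung, 1998);
- revealing a few variables to remove correlations (Montanari, 2008);
- integration over the erasure rate, as in the area theorem (Ashikhmin et al., 2004).

Its new ingredient is a recursion over independent reruns of the protocol, in which the information leaked by the copies grows only polynomially. The linear bounds use a dense-subcode decomposition in the spirit of Khanna et al. (2024) and a block version of the reweighting of Cohen et al. (2015).

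## 3 Problem Setup

Machine $i\in[n]$ holds a vector $X_i$ of dimension $d$, and every machine wants
$$\Sigma=X_1+\dots+X_n .$$
The vectors are either real or in $\mathbb F^d$ for a finite field $\mathbb F$. In the second case $D=d\log|\mathbb F|$. A large prime field models fixed-point arithmetic.

**Unreliable network connection.** In each phase, every machine sends one message to every other machine. Each message is dropped with probability $p$, independently of everything else. The receiver knows which messages arrived, and the sender is not told.

**Protocols and cost.** A message may be any function of the sender's input, of what it has received, and of shared or private random coins. Messages in phase $r$ have $\ell_r$ bits. The *cost* is $B=n\sum_r\ell_r$.

A two-phase protocol is *linear* if each message in phase $r$ consists of $\ell_r$ linear combinations of the field elements known to its sender. The coefficients may depend on the coins and on the drops the sender has seen. The field may be $\mathbb R$, and the cost is counted in field elements. Each second-phase message also lists, free of charge, the machines its sender heard from.

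**Definitions and notations.**

- $q=1-p$, and $\log$ is in base $2$.
- $H$, $I$ and $\mathsf h$ denote entropy, mutual information and differential entropy.
- $X_N=(X_i)_{i\in N}$ and $X_{-i}=X_{[n]\setminus\{i\}}$, and likewise for other families.
- A *$\tau$-random subset* contains each element independently with probability $\tau$.
- An *$[n,k]$ code* is a Reed–Solomon code. It maps a vector linearly to $n$ pieces, each $1/k$ of its length, any $k$ of which determine it. It exists when $|\mathbb F|\ge n$.

## 4 Algorithm

### 4.1 Relay, Reduce, Gather

Fix $\eta\in(0,1)$, and let $k_1=\lceil(1-\eta)qn\rceil$ and $k_2=\lceil(1-\eta)q^2n\rceil$.

**Algorithm 1 (RRG).**

1. *Encode.* Machine $i$ encodes $X_i$ into blocks $y_{i1},\dots,y_{in}$ with an $[n,k_1]$ code. It encodes each block $y_{ij}$ into fragments $y_{ij1},\dots,y_{ijn}$ with an $[n,k_2]$ code. All machines use the same codes.
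2. *Phase 1 (Relay).* Machine $i$ sends $(y_{ijl})_{j\in[n]}$ to machine $l$.
3. *Phase 2 (Reduce).* Machine $l$ sends to machine $j$ the fragments $y_{ijl}$ that it received, with an $n$-bit list of their senders. Machine $j$ decodes every $y_{ij}$ and forms $s_j=\sum_i y_{ij}$.
4. *Phase 3 (Gather).* Machine $j$ sends $s_j$ to everyone. Each machine decodes $\Sigma$ from any $k_1$ of the $s_j$.

### 4.2 Two-Phase Protocols From a Global Viewpoint

Suppose we skip the relay and send $y_{ij}$ directly. Each machine $j$ then adds over a different set of senders, so $(s_1,\dots,s_n)$ is no longer a codeword. To show that nothing else works either, we describe an arbitrary two-phase protocol with its coins fixed.

Let $U_{ij}$ be the first message from $i$ to $j$, and put $U_{jj}=X_j$. Each $U_{ij}$ is a function of $X_i$. We call $C_j=(U_{ij})_{i\in[n]}$ the $j$th *column*, and we write
$$C_j[T]=\big(T,(U_{ij})_{i\in T}\big).$$

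Let $S_j\ni j$ be the set of machines that $j$ hears from in phase 1, and let $S=(S_1,\dots,S_n)$. Let $M_j$ be the second message from $j$ to machine $1$, with $M_1$ empty, and let $M=(M_1,\dots,M_n)$. Apart from the message lengths, we use only two properties:

- $M_j$ is a function of $C_j[S_j]$;
- the sets $S_j$ are independent of each other and of the inputs.

## 5 Theoretical Guarantees and Discussion

We begin with the guarantee for three phases.

**Theorem 1 (Three phases suffice).** Let $p<1$ and $|\mathbb F|\ge n$. Algorithm 1 has cost
$$B\le \frac{3D}{(1-\eta)^2q^3}+4n^2\log|\mathbb F| .$$
With probability at least $1-2n^2e^{-\eta^2q^2n/2}$ over the drops, every machine outputs $\Sigma$, whatever the inputs are.

**Corollary 2.** Suppose a training algorithm communicates only through $T$ AllReduce calls over $\mathbb F$. Run with Algorithm 1, it produces exactly the iterates it would produce on a reliable network, with probability at least $1-2Tn^2e^{-\eta^2q^2n/2}$.

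The main result is the following.

**Theorem 3 (Two phases do not suffice).** There are absolute constants $c_1,c_2>0$ such that the following hold for every $p\in(0,1]$ with $pn\ge c_2$ and every two-phase protocol of cost $B$.

**(a) Exact sums.** Let the inputs be independent and uniform in $\mathbb F^d$, with $D\ge 8$. If machine $1$ outputs $\Sigma$ with probability at least $3/4$, then
$$B\ge c_1(pn)^{1/5}D .$$

**(b) Approximate sums.** Let the inputs be independent $\mathcal N(0,I_d)$, and let $0<\varepsilon\le p/c_2$. If machine $1$ outputs $\hat\Sigma$ with $\mathbb E\|\hat\Sigma-\Sigma\|^2\le\varepsilon nd$, then
$$B\ge c_1\big(p\min\{n,1/\varepsilon\}\big)^{1/5}d .$$

**(c) Consistent partial sums.** Let the inputs be as in (a), with $pD\ge16$. Let $A_1,\dots,A_d\subseteq[n]$ be sets of size at least $n/2$, which may depend on the coins and the drops. Suppose that, with probability at least $1-p/16$, machines $1$ and $2$ both output
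$$\Sigma_A=\Big(\sum_{i\in A_k}X_{i,k}\Big)_{k\in[d]} .$$
Then $B\ge c_1p\,(pn)^{1/5}D$.

Parts (a) and (b) hold even if the second phase is reliable.

For linear protocols we obtain sharp constants. These protocols may mix coordinates arbitrarily, and $d$ may be arbitrarily large.

**Theorem 4 (Linear protocols).** Fix $p\in(0,1)$ and let $n\to\infty$.

**(a)** Over any field, suppose that the linear forms known to machine $1$ at the end of a linear two-phase protocol determine $\Sigma$ with probability $1-o(1)$. Then
$$B\ge(1-o(1))\,\frac{n\ln(1/q)}{q\ln n}\,d .$$
If $|\mathbb F|\ge n$ and $d\ge n$, some protocol attains this cost up to a factor $1+o(1)$ and gives $\Sigma$ to all machines with probability $1-o(1)$.

**(b)** Let the inputs be independent $\mathcal N(0,I_d)$. Suppose each phase of a linear two-phase protocol costs at most $bd$, where $1\le b=o(\sqrt{n/\log n})$. Then the output of machine $1$ satisfies
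$$\frac{\mathbb E\|\hat\Sigma-\Sigma\|^2}{nd}\ge(1-o(1))\,\frac{p}{p+q^2b}.$$
For integer $b$ and $n\mid d$, assigning every block to $b$ machines achieves $\mathbb E\,\frac{p}{p+qZ}$, where $Z\sim\mathrm{Bin}(b,q)$. The ratio of this value to $p/(p+q^2b)$ equals $1+q^3$ at $b=1$ and tends to $1$ as $b\to\infty$.

These results have the following consequences.

- (**Comparison with RPS**) The case $b=1$ uses the messages of RPS. No linear code of the same cost improves on them by more than a factor of $2$. With $O(1)$ bits per coordinate and $pn$ large, Theorem 3(b) shows that every two-phase protocol estimates the *average* with squared error $\Omega(p/n)$ per coordinate. So the $1/n$ decay found by Yu et al. is the fastest possible.
- (**Why replicas drift**) Gradient averaging needs all machines to apply the same update. By Theorem 3(c), two phases cannot guarantee this at constant overhead, even if half of the gradients may be discarded.
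- (**An exponential gap in precision**) Fix $p$, let $\varepsilon\ge1/n$, and let $n$ and $d$ be large. Rounding the inputs and running Algorithm 1 takes $O(\log(n/\varepsilon))$ bits per coordinate. Two phases take $\Omega(\varepsilon^{-1/5})$.
- (**Convergence rates**) By Corollary 2, any guarantee for synchronous training with fixed-point aggregation carries over, up to the stated failure probability. This covers momentum and adaptive methods, and it adds no term involving $p$ or heterogeneity.
- (**Scope**) The lower bounds concern one aggregation of fresh inputs. They do not rule out repairing its errors during later iterations. The constants in Theorem 3 are not optimized, and we do not know whether the exponent $1/5$ is tight.

## 6 Case Study: Messages Made of Many Packets

So far a message is lost as a whole, as in the model of Yu et al. If it is cut into packets that are lost independently, each link can be protected by its own code. Theorem 3 shows that this is optimal up to a constant factor, so coding across machines gains nothing more.

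**Corollary 5.** Fix $p\in(0,1)$, and let $n$ be large and $d\ge n$. Suppose messages consist of packets of $\kappa\le D/n$ bits, each dropped independently with probability $p$. The least cost of a two-phase protocol that gives $\Sigma$ to all machines with probability at least $3/4$ is
$$\Theta(D+\kappa n\log n).$$

Thus two phases allow constant overhead exactly when a block of $D/n$ bits spans $\Omega(\log n)$ packets. If a block fits in one packet, the overhead is $\Theta(\log n)$.

## 7 Conclusion

At constant bandwidth overhead, exact AllReduce takes two phases on a reliable network and three when messages are dropped. The error and the drift of two-phase methods such as RPS are forced by their communication pattern. For nonlinear two-phase protocols, the gap between $n^{1/5}$ and $n/\log n$ remains open.

---

# Supplemental Materials

## A Notations

We use the notation of Section 4.2, Fano's inequality, Chernoff bounds, and four standard facts.

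**Fact 1 (Margulis–Russo).** If $T_\tau$ is a $\tau$-random subset of a finite set and $f$ is any set function, then
$$\tau\frac{d}{d\tau}\mathbb E f(T_\tau)=\mathbb E\sum_{i\in T_\tau}\big[f(T_\tau)-f(T_\tau\setminus\{i\})\big].$$

**Fact 2 (Shearer).** If $E$ is a $q$-random subset independent of $(M,W)$, then $H(M_E\mid E,W)\ge qH(M\mid W)$.

**Fact 3 (Entropy power inequality).** Independent vectors $W_1,\dots,W_s\in\mathbb R^d$ with finite differential entropies satisfy
$$\mathsf h\Big(\sum_iW_i\Big)\ge\frac d2\log s+\frac1s\sum_i\mathsf h(W_i).$$

**Fact 4 (Tropp, 2012).** For independent random matrices $0\preceq W_i\preceq I$ and $t>0$,
$$\mathbb E\operatorname{Tr}\exp\Big(t\sum_iW_i\Big)\le\operatorname{Tr}\exp\Big((e^t-1)\sum_i\mathbb EW_i\Big).$$

## B Proof of Theorem 1 and Corollary 2

Pad the dimension to a multiple $d'\le d+k_1k_2$ of $k_1k_2$. Every message contains at most $nd'/(k_1k_2)$ field elements, and a second-phase message contains $n$ further bits. This gives the stated cost.

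Fix $i$ and $j$. The $n$ fragments of $y_{ij}$ travel in disjoint pairs of messages. They therefore arrive independently, each with probability at least $q^2$. Fewer than $k_2$ arrive with probability at most $e^{-\eta^2q^2n/2}$. Similarly, a given machine receives fewer than $k_1$ messages in phase 3 with probability at most $e^{-\eta^2qn/2}$.

Outside these $n^2+n$ events, $(s_j)_j$ is the encoding of $\Sigma$ by linearity, and every machine decodes it. The events depend only on the drops, so a union bound over the $T$ calls proves Corollary 2. ∎

## C Proof of Theorem 3

The key step is to construct side information $Z$ with two properties. Given $Z$, the second-phase messages are almost independent of one another and of the target. Yet $Z$ says little about a typical input, even to an observer who knows all the other inputs.

**Lemma 6 (Decoupling).** Consider a deterministic two-phase protocol of cost $B$. Let $F$ be a discrete function of the inputs with finite entropy, and put $h_0=H(F\mid M,S,C_1)$. Let $u>0$ and an integer $\beta\ge1$ satisfy
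$$B+h_0\le\beta u,\qquad 8\beta^5\le pn .$$
Then there are a deterministic set $J\ni1$ with $|J|\le n/(2\beta)$ and a random variable $Z$, which determines $S$ and $C_J$, such that
$$\sum_jH(M_j\mid Z)-H(M\mid F,Z)\le u, \tag{1}$$
$$\sum_i\iota_i\le\frac{4\beta^5u}{p},\qquad\text{where }\ \iota_i:=I(X_i;Z\mid X_{-i},C_J). \tag{2}$$

### C.1 Proof of Lemma 6

**Construction.** A *pattern* for machine $j$ is a pair $S_j\subseteq T_j$, drawn as follows. Take $\tau$ uniform in $[q,1]$ and independent uniform $\omega_i\in[0,1]$, and set
$$S_j=\{j\}\cup\{i:\omega_i\le q\},\qquad T_j=\{j\}\cup\{i:\omega_i\le\tau\}.$$
The set $S_j$ has the law prescribed by the network.

Put $\theta=4\beta^3u/n$ and $Z_0=C_1$. Keeping the same inputs $X$ throughout, perform the following steps for $t=1,\dots,\beta+1$.

1. *Rerun.* Draw fresh independent patterns $(S_j^t,T_j^t)$ for all $j$. Let $M^t$ be the messages that the protocol produces under $S^t$, and let $Y_t=(F,M^t)$.

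2. *Guess.* For every $j$ and every $1\le k<t$, use fresh randomness to draw $G_j^{t,k}$ from the conditional law of $Y_k$ given $(Z_k,C_j[T_j^t])$. Put
$$Q_j^t=\big(S_j^t,T_j^t,G_j^{t,1},\dots,G_j^{t,t-1}\big),\qquad Z_t^-=(Z_{t-1},Q_1^t,\dots,Q_n^t).$$

3. *Reveal.* Start from $Z_t=Z_t^-$. While some $j$ has $I(Y_t;C_j\mid Z_t)>\theta$, append the first such column $C_j$ to $Z_t$.

The sampling rule in step 2 depends on $j$ and $k$ but not on $t$, because $T_j^t$ is independent of $(X,Z_k,Y_k)$. The indices chosen in step 3 are deterministic, because conditional mutual information is a number. After step 3,
$$I(Y_t;C_j\mid Z_t)\le\theta\quad\text{for all }j. \tag{3}$$

We have $H(Y_t\mid Z_t^-)\le B+h_0\le\beta u$, and each appended column lowers this entropy by more than $\theta$. So step 3 appends at most $n/(4\beta^2)$ columns. The first $\beta$ stages, together with $C_1$, reveal at most $1+n/(4\beta)\le n/(2\beta)$ columns.

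**Some run is almost decoupled.** Define
$$\Phi_t=\sum_jH(M_j^t\mid Z_{t-1},Q_j^t).$$
We claim that
$$\Phi_{t+1}\le H(M^t\mid F,Z_t^-). \tag{4}$$

Fix $j$, and let $Q_j'$ be $Q_j^{t+1}$ without its last guess $G_j^{t+1,t}$. Condition on $(Z_t,C_j[T_j^{t+1}])$. The pair $(M_j^{t+1},Q_j')$ is then generated from fresh randomness alone, so it is independent of $Y_t$ and of $G_j^{t+1,t}$. These last two variables have the same conditional law. Hence
$$
\begin{aligned}
H(M_j^{t+1}\mid Z_t,Q_j^{t+1})&=H(M_j^{t+1}\mid Z_t,Q_j',Y_t)\\
&\le H(M_j^{t+1}\mid Z_{t-1},Q_{-j}^t,Q_j',F,M_{<j}^t).
\end{aligned}
$$

Now condition on $(X,Z_{t-1})$. The pairs $(M_l^t,Q_l^t)$, $l\in[n]$, are independent, and $(M_j^{t+1},Q_j')$ is a further independent copy of $(M_j^t,Q_j^t)$. This is where we use that a machine does not know the drops at other machines.

Since $F$ is a function of $X$, we may exchange the two copies. The last entropy therefore equals $H(M_j^t\mid Z_t^-,F,M_{<j}^t)$. Summing over $j$ with the chain rule proves (4).

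We also have $\sum_jH(M_j^t\mid Z_t^-)\le\Phi_t$, so
$$\sum_jH(M_j^t\mid Z_t^-)-H(M^t\mid F,Z_t^-)\le\Phi_t-\Phi_{t+1}.$$
The right-hand sides for $t=1,\dots,\beta$ sum to at most $\Phi_1\le B\le\beta u$. Choose $t\le\beta$ for which the right-hand side is at most $u$.

Identify $(S,M)$ with $(S^t,M^t)$. Set $Z=Z_t^-$, and let $J$ index the columns revealed in $Z$. This proves (1).

**The side information leaks little.** Expand $\iota_i$ by the chain rule over the components of $Z$, in the order in which they were created. A column contributes nothing, since we condition on $C_J$. A pattern contributes nothing, since it is independent of $X$ and of the earlier components.

Consider a guess $G=G_j^{s,k}$. Write $T=T_j^s$, and let $R$ denote the earlier components, which include $Z_k$ and $T$. For a fixed set $T'$ put
$$f(T')=I(Y_k;C_j[T']\mid Z_k).$$
This function is nondecreasing, and by (3) it takes values in $[0,\theta]$.

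The triples $(G,Z_k,C_j[T])$ and $(Y_k,Z_k,C_j[T])$ have the same law. Therefore
$$H(G\mid X,R)=H(Y_k\mid Z_k,C_j[T]),$$
$$H(G\mid X_{-i},C_J,R)\le H(Y_k\mid Z_k,T,C_j[T\setminus\{i\}]).$$
So $G$ contributes at most $\mathbb E[f(T)-f(T\setminus\{i\})]$ to $\iota_i$.

For $i=j$ this is at most $\theta$. For the other indices, let $\phi(\tau)=\mathbb E[f(T)\mid\tau]$. By Fact 1 their contributions sum to at most
$$\frac1p\int_q^1\tau\phi'(\tau)\,d\tau\le\frac\theta p .$$
Each guess thus adds at most $2\theta/p$ to $\sum_i\iota_i$. There are at most $n\beta^2/2$ guesses in $Z$, so
$$\sum_i\iota_i\le \frac{n\beta^2\theta}{p}=\frac{4\beta^5u}{p}.$$
This proves (2). ∎

### C.2 Proof of Theorem 3

In each part we fix the coins by averaging. Whenever Lemma 6 applies, it has three consequences:
$$H(F\mid Z)\le h_0+u,\qquad |J|\ell_1\le\frac u2,\qquad \frac1{n-|J|}\sum_{i\notin J}\iota_i\le\frac{8\beta^5u}{pn}\le u. \tag{5}$$
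The first holds because (1) gives $I(F;M\mid Z)\le u$, while $H(F\mid M,Z)\le h_0$. The second follows from $n\ell_1\le\beta u$. It says that $C_J$ contains at most $u/2$ bits sent by any machine $i\notin J$. The third follows from (2) and $|J|\le n/2$.

**Part (a).** Take $F=\Sigma$, $u=D/8$ and $\beta=\lceil8B/D\rceil+3$. The output of machine $1$ is a function of $(M,S,C_1)$ and of the independent second-phase drops. Fano's inequality gives $h_0\le1+D/4\le3u$.

Suppose that $8\beta^5\le pn$. By (5), $H(\Sigma\mid Z)\le D/2$, and some $i\notin J$ has $\iota_i\le u$. But then
$$H(\Sigma\mid Z)\ge H(X_i\mid X_{-i},Z)=H(X_i\mid X_{-i},C_J)-\iota_i\ge D-\tfrac32u>\tfrac D2 .$$
This is a contradiction. Hence $8\beta^5>pn$, which gives the claim when $c_2$ is large enough.

**Part (b).** Put $\Delta=\sqrt{\varepsilon n}$ and $F=\lfloor\Sigma/\Delta\rfloor$, rounded coordinatewise. The integer vector $W=F-\lfloor\hat\Sigma/\Delta\rfloor$ satisfies $\mathbb E\|W\|_1\le2d$. Comparing its law with the distribution $3^{-d}2^{-\|w\|_1}$ on $\mathbb Z^d$ gives
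$$h_0\le H(W)\le2d+d\log3\le4d .$$

Take $u=d$ and $\beta=\lceil B/d\rceil+4$. If $8\beta^5>pn$, we are done. Otherwise let $s=\lfloor pn/(8\beta^5)\rfloor$, so that $1\le s\le n/2$. Let $N$ consist of the $s$ indices outside $J$ with the smallest $\iota_i$.

The inputs remain independent given $C_J$, because each entry of $C_J$ depends on a single input. The chain rule and (5) therefore give
$$I(X_N;Z\mid X_{N^c},C_J)\le\sum_{i\in N}\iota_i\le d .$$
For $i\in N$ we have $\mathsf h(X_i\mid C_J)\ge\frac d2\log(2\pi e)-\frac d2$. By Fact 3, applied conditionally,
$$\mathsf h(\Sigma\mid X_{N^c},C_J)\ge\frac d2\log(2\pi es)-\frac d2 .$$
A value of $F$ confines $\Sigma$ to a cube of volume $\Delta^d$. Combining these bounds,
$$5d\ge H(F\mid Z)\ge H(F\mid X_{N^c},C_J)-d\ge\frac d2\log\frac{2\pi es}{\varepsilon n}-\frac{3d}2 .$$
Hence $\varepsilon\ge2^{-13}s/n\ge2^{-17}p/\beta^5$, and the claim follows.

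**Part (c).** Let $E$ be the set of machines whose second message reaches machine $1$. The output of machine $2$ does not depend on $E$.

Let $A'$ be the family of sets obtained when $E$ is replaced by an independent copy. With probability at least $1-p/8$, both machines output $F':=\Sigma_{A'}$. Fix the coins, the copy, and the second-phase drops at the other machines, so that machine $1$ still outputs $F'$ with at least this probability. Now $F'$ is a function of $(X,S)$.

Take $F$ constant, $u=pD/16$ and $\beta=\lceil16B/(pD)\rceil+16$. Suppose that $8\beta^5\le pn$. Apply Lemma 6, and take $E$ independent of $(X,Z)$. Fano's inequality gives
$$H(F'\mid M_E,E,Z)\le1+pD/8\le3u .$$
By subadditivity, Fact 2 and (1),
$$I(F';M_E\mid E,Z)\le q\Big(\sum_jH(M_j\mid Z)-H(M\mid F',Z)\Big)\le u+qH(F'\mid Z).$$
Adding the two inequalities gives $pH(F'\mid Z)\le4u$, that is, $H(F'\mid Z)\le D/4$.

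On the other hand, for every $i\notin J$,
$$H(F'\mid Z)\ge H(F'\mid X_{-i},S)-I(X_i;Z\mid X_{-i})\ge H(F'\mid X_{-i},S)-\tfrac u2-\iota_i .$$
The numbers
$$H(F'\mid X_{-i},S)=\log|\mathbb F|\cdot\mathbb E\,|\{k:i\in A_k'\}|$$
are each at most $D$, and their sum over $i\in[n]$ is at least $nD/2$. Since $|J|\le n/32$, averaging over $i\notin J$ gives
$$H(F'\mid Z)\ge\tfrac{15}{32}D-\tfrac32u\ge\tfrac38D .$$
This is a contradiction. Hence $8\beta^5>pn$, which proves (c). ∎

## D Proof of Theorem 4

In both lower bounds we condition on the coins. We identify linear forms in the inputs with vectors in $\mathcal H=(\mathbb F^d)^n$. Let $\pi_i$ be the projection onto block $i$, and let $\mathcal H_T$ be the subspace of vectors supported on the blocks in $T$.

### D.1 Exact sums

The *weight* of a subspace is $\operatorname{wt}(\mathcal V)=\sum_i\dim\pi_i\mathcal V$. It is nondecreasing and submodular.

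**Lemma 7.** Let $\lambda\ge1/\ln(1/q)$. To each subspace $\mathcal W\subseteq\mathcal H$ one can assign a subspace $\mathcal K(\mathcal W)\subseteq\mathcal W$ such that:

1. $\operatorname{wt}\mathcal K(\mathcal W)\le\lambda\dim\mathcal W$;
2. $\mathcal W\subseteq\mathcal W'$ implies $\mathcal K(\mathcal W)\subseteq\mathcal K(\mathcal W')$;
3. for a $q$-random set $T$,
$$\mathbb E\big[\operatorname{wt}\big(\mathcal K(\mathcal W)+(\mathcal W\cap\mathcal H_T)\big)-\operatorname{wt}\mathcal K(\mathcal W)\big]\le e\lambda q^\lambda\dim\mathcal W .$$

*Proof.* The function $\psi(\mathcal V)=\lambda\dim\mathcal V-\operatorname{wt}\mathcal V$ is supermodular. Its maximizers among the subspaces of $\mathcal W$ are therefore closed under sums. Let $\mathcal K=\mathcal K(\mathcal W)$ be the largest one. Item 1 follows from $\psi(\mathcal K)\ge0$.

For item 2, write $\mathcal K'=\mathcal K(\mathcal W')$. Then
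$$\psi(\mathcal K+\mathcal K')\ge\psi(\mathcal K')+\psi(\mathcal K)-\psi(\mathcal K\cap\mathcal K')\ge\psi(\mathcal K'),$$
so $\mathcal K\subseteq\mathcal K'$.

For item 3, define
$$\mathcal L(T)=\{v\in\mathcal W:\ \pi_iv\in\pi_i\mathcal K\text{ for all }i\notin T\}.$$
This space contains $\mathcal K+(\mathcal W\cap\mathcal H_T)$ and grows with $T$. For a $\tau$-random $T$, put
$$k(\tau)=\mathbb E\dim\mathcal L(T)-\dim\mathcal K,\qquad w(\tau)=\mathbb E\operatorname{wt}\mathcal L(T)-\operatorname{wt}\mathcal K .$$

If $i\notin T$, then $\pi_i\mathcal L(T)=\pi_i\mathcal K$. If $i\in T$, then $\mathcal L(T\setminus\{i\})$ is the kernel of the surjection $\mathcal L(T)\to\pi_i\mathcal L(T)/\pi_i\mathcal K$. Fact 1 therefore gives $\tau k'(\tau)=w(\tau)$.

Since $\mathcal K$ maximizes $\psi$, we have $w\ge\lambda k$. So $\tau^{-\lambda}k(\tau)$ is nondecreasing, and $k(\tau)\le\tau^\lambda\dim\mathcal W$. Finally, $w$ is nondecreasing. With $\tau_1=qe^{1/\lambda}\le1$ we obtain
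$$\frac{w(q)}\lambda\le\int_q^{\tau_1}\frac{w(\tau)}\tau\,d\tau\le k(\tau_1)\le eq^\lambda\dim\mathcal W ,$$
which is item 3. ∎

**Lower bound.** Let $\mathcal V_1$ be the span of the forms known to machine $1$ after phase 1. For $j\ge2$, let $\mathcal V_j$ be the span of the forms that it receives from $j$ in phase 2. The pairs $(S_j,\mathcal V_j)$ are independent, and $\mathcal V_j\subseteq\mathcal H_{S_j}$.

Let $\mathcal U$ be the span of the coordinates of $\Sigma$, so that $\operatorname{wt}\mathcal U=nd$. Put
$$\mathcal W=\mathcal U+\sum_l\mathcal V_l,\qquad\mathcal W_j=\mathcal U+\sum_{l\ne j}\mathcal V_l .$$
Then $\mathbb E\dim\mathcal W\le qB+2d$.

If the protocol succeeds, every element of $\mathcal U$ can be written as $\sum_jv_j$ with $v_j\in\mathcal V_j$. Each such $v_j$ lies in $\mathcal W_j\cap\mathcal H_{S_j}$. By submodularity and item 2 of Lemma 7, success implies
$$nd\le\operatorname{wt}\mathcal K(\mathcal W)+\sum_j\Big[\operatorname{wt}\big(\mathcal K(\mathcal W_j)+(\mathcal W_j\cap\mathcal H_{S_j})\big)-\operatorname{wt}\mathcal K(\mathcal W_j)\Big].$$

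The set $S_j$ is independent of $\mathcal W_j$. It is a $q$-random set conditioned on containing $j$, an event of probability $q$. Items 1 and 3 now give
$$nd\,\Pr[\text{success}]\le\lambda(qB+2d)\,(1+enq^{\lambda-1}).$$
Choosing $\lambda=1+\ln(n\ln n)/\ln(1/q)$ makes the last factor $1+o(1)$ and proves the bound.

**Upper bound.** Let
$$g=\Big\lfloor\frac{\ln(n/\ln^4n)}{\ln(1/q)}\Big\rfloor,\qquad\mu=nq^g=\Theta(\ln^4n),\qquad\eta=(\ln n)^{-1/2},\qquad k=\lceil(1-\eta)q\mu\rceil .$$
Divide the machines into groups of size $g$, with at most one smaller group. Each machine encodes its input with an $[n,k]$ code and sends piece $j$ to machine $j$. For every group that it hears from completely, machine $j$ sends the sum of that group's pieces to everyone. It sends at most $(1+\eta)\mu/g+2$ such sums.

By Chernoff and union bounds, two events hold with probability $1-e^{-\Omega(\ln^2n)}$:

- no machine has more complete groups than this limit;
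- every machine receives at least $k$ pieces of every group sum.

All machines then recover $\Sigma$. Phase 1 costs $O(nd/\ln^4n)$, and phase 2 costs $(1+o(1))\,nd/(qg)$. ∎

### D.2 Approximate sums

Fix a small $\eta>0$ and put
$$r=qb,\qquad\gamma=\frac{\eta^3}r,\qquad\rho=\frac{\eta^2}{12\ln n},\qquad\delta=\frac{\rho\gamma}2 .$$
The assumption on $b$ gives $r/(\delta n)\to0$. In particular, $\delta\ge1/n$ for large $n$. Constants in $O(\cdot)$ depend only on $p$.

**Step 1: reduction to least squares.** Give machine $1$ all first-phase messages addressed to it. Replace block $i$ of $\mathcal H$ by the orthogonal complement of the forms in $X_i$ that machine $1$ now knows. Project all remaining forms onto this smaller space. Block $1$ disappears, and every other block loses at most $bd/n$ dimensions.

Let $U$ be the projection of the matrix $n^{-1/2}\mathbf 1_n\otimes I_d$. Then $\|U\|_{\rm op}\le1$, and the diagonal blocks of $UU^\top$ equal $I/n$.

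Let the columns of $L_j$ be an orthonormal basis for the span of the projected forms received from $j$ in phase 2, and let $L=[L_2,\dots,L_n]$. The $L_j$ are independent, the columns of $L_j$ lie in $\mathcal H_{S_j}$, and $L$ has at most $rd$ columns in expectation.

For Gaussian inputs the best estimator is linear. Hence
$$\frac1n\mathbb E\|\hat\Sigma-\Sigma\|^2\ge\lim_{\nu\downarrow0}\mathbb E\min_R\big\{\|U-LR\|_F^2+\nu\|R\|_F^2\big\}. \tag{6}$$
We bound the expectation on the right uniformly in $\nu>0$.

**Step 2: reweighting.** Let $\Lambda$ minimize
$$\sum_j\mathbb E\ln\det(\nu I+L_j^\top\Lambda L_j)-\delta\ln\det\Lambda$$
over deterministic block-diagonal matrices $0\prec\Lambda\preceq I$. A minimizer exists because the first term is bounded and the second tends to infinity as $\Lambda$ becomes singular. Put
$$A_j=\Lambda^{1/2}L_j(\nu I+L_j^\top\Lambda L_j)^{-1/2},\qquad A=[A_2,\dots,A_n],\qquad\Gamma=\mathbb E\,AA^\top .$$
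Then $\|A_j\|_{\rm op}\le1$, the columns of $A_j$ lie in $\mathcal H_{S_j}$, and $\operatorname{Tr}\Gamma\le rd$.

The derivative of the objective in the direction $\Lambda^{1/2}\Xi\Lambda^{1/2}$ is $\operatorname{Tr}((\Gamma-\delta I)\Xi)$. Every block-diagonal $\Xi\preceq0$ gives a feasible direction, and so does $\Xi=I-\Lambda$. Therefore
$$\Gamma_{ii}\preceq\delta I\ \text{ for all }i,\qquad\operatorname{Tr}(I-\Lambda)\le rd/\delta .$$
In particular, $\tilde U=\Lambda^{1/2}U$ satisfies $\|\tilde U\|_F^2=\operatorname{Tr}\Lambda/n=(1-o(1))d$.

Let $N=\operatorname{diag}(I-A_j^\top A_j)\succeq0$, and define
$$\mathcal E(Y)=\min_R\big\{\|Y-AR\|_F^2+\operatorname{Tr}(R^\top NR)\big\}.$$
The minimum in (6) is at least $\mathcal E(\tilde U)$. To see this, multiply the residual by the contraction $\Lambda^{1/2}$, and change variables in the $j$th block of $R$ by $(\nu I+L_j^\top\Lambda L_j)^{1/2}$. Note also that $\sqrt{\mathcal E}$ is $1$-Lipschitz in the Frobenius norm.

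**Step 3: removing the common directions.** Let $P$ be the spectral projection of $\Gamma+\tilde U\tilde U^\top$ onto its eigenvalues above $\gamma$. It is deterministic, and
$$P_{ii}\preceq\frac{\delta+1/n}\gamma I\preceq\rho I .$$
The matrix $Y=P\tilde U$ satisfies $\|Y\|_{\rm op}\le1$ and $\|\tilde U-Y\|_F^2\le\gamma d$. Moreover,
$$\mathcal E(Y)=\min_R\big\{\|Y-PAR\|_F^2+\operatorname{Tr}(R^\top GR)\big\},\qquad G=A^\top(I-P)A+N\succeq0 .$$

The diagonal blocks of $G$ are $I-A_j^\top PA_j$. Regarding $\pi_i$ as an orthogonal projection, we have
$$PA_jA_j^\top P\preceq\sum_{i\in S_j}P\pi_iP,\qquad\|P\pi_iP\|_{\rm op}\le\rho .$$
Apply Fact 4 to the summands divided by $\rho$, with $t=\eta/2$, and pay a factor $1/q$ for the conditioning on $j\in S_j$. The expected number of eigenvalues of $A_j^\top PA_j$ above $q+\eta$ is then at most
$$\frac{nd}{q}\,e^{-\eta^2/(4\rho)}=\frac d{qn^2}.$$

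Let $G_{\rm off}$ be the part of $G$ outside its diagonal blocks. By independence of the $A_j$,
$$\mathbb E\|G_{\rm off}\|_F^2\le\operatorname{Tr}\big[((I-P)\Gamma(I-P))^2\big]\le\gamma rd=\eta^3d .$$
So $G_{\rm off}$ has at most $\eta d$ eigenvalues below $-\eta$ in expectation.

Let $m$ be the total number of exceptional eigenvalues of both kinds. For large $n$ we have $\mathbb Em\le2\eta d$. There is a subspace $\mathcal G$ of codimension at most $m$ on which $v^\top Gv\ge(p-2\eta)\|v\|^2$. Also,
$$\mathbb E\|PA\|_F^2\le(q+\eta)rd+2\eta d .$$

**Step 4: the lower bound.** Let $R$ attain $\mathcal E(Y)$. Let $\Theta$ be the orthogonal projection onto $\{a\in\mathbb R^d:Ra\in\mathcal G\}$, a subspace of codimension at most $m$. With $z=\|R\Theta\|_F$, we have $\operatorname{Tr}(R^\top GR)\ge(p-2\eta)z^2$ and
$$\sqrt d\,\|Y-PAR\|_F\ge\langle Y\Theta,\,Y-PAR\rangle\ge\|Y\|_F^2-m-\|PA\|_F\,z .$$
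By Cauchy–Schwarz,
$$\|Y\|_F^2-m\le\sqrt{\mathcal E(Y)}\,\sqrt{d+\frac{\|PA\|_F^2}{p-2\eta}} .$$
Taking expectations and applying Cauchy–Schwarz again gives
$$\mathbb E\,\mathcal E(Y)\ge(1-O(\eta))\,\frac{pd}{p+qr}.$$
Since $\gamma d=O(\eta^3)\cdot pd/(p+qr)$, the Lipschitz property gives a bound of the same form for $\mathbb E\,\mathcal E(\tilde U)$. As $\eta$ was arbitrary, (6) yields the lower bound.

**Step 5: replication.** Cut the vectors into $n$ blocks, and assign block $j$ to machines $j,\dots,j+b-1$ modulo $n$. Each machine adds the copies it receives of each of its blocks and sends these partial sums to everyone. For symmetry, a machine discards its messages to itself with probability $p$.

For a given block, a receiver obtains $Z\sim\mathrm{Bin}(b,q)$ partial sums and outputs their total divided by $p+qZ$. Given $Z$, each input appears in this total $\mathrm{Bin}(Z,q)$ times. The normalized error is therefore
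$$\frac{p^2+pqZ}{(p+qZ)^2}=\frac p{p+qZ}.$$
For $b=1$ its mean is $p(1+q)=(1+q^3)\,p/(p+q^2)$. As $b\to\infty$, a Chernoff bound for $Z$ shows that the mean is $(1+o(1))\,p/(p+q^2b)$. ∎

## E Proof of Corollary 5

**Upper bound.** Run Reduce-Scatter and All-Gather, and encode each block of $O(D/n)$ bits with a random binary linear code. With $O(D/(n\kappa)+\log n)$ packets per link, the number of bits received exceeds the block length by $4\log n$, except with probability $n^{-4}$. Decoding then fails with probability at most $n^{-4}$. A union bound over the links proves the upper bound.

**Lower bound.** Machine $1$ receives at most $B$ bits, so $B=\Omega(D)$ by Fano's inequality.

Suppose a first-phase message has $k$ packets. We simulate the protocol in the model of Section 3, with drop rate $p^k$ and a reliable second phase. When a first-phase message arrives, its receiver uses private coins to choose which packets to keep. It samples from the law of the packet drops conditioned on at least one arrival. Second-phase drops are simulated by coins as well.

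If $p^k\ge n^{-1/2}$, Theorem 3(a) gives $B\ge c_1n^{1/10}D=\Omega(\kappa n\log n)$. Otherwise $k>\log n/(2\log(1/p))$, and $B\ge nk\kappa=\Omega(\kappa n\log n)$. ∎
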